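# THE CRITICAL SCALE FACTOR FOR PARALLEL TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel block Gauss-Seidel method of Chen and Meyer updates $M$ commodities at a time, using flows that omit the preceding update, and a master processor tests each result. We ask how large the scale factor $\sigma$ in its subproblems must be for this test to be unnecessary, when the subproblems are solved exactly and without trust regions. For positive, strictly increasing, convex arc delays, the answer is given by the best constant $\mu(c)$ in an inequality for a single arc with delay $c$. The method converges on every network if $\sigma>M\mu(c)$ for each of its delay functions. If $\sigma<M\mu(c)$, it cycles on some network in which every delay is either $c$ or affine. The constant is $3/2$ for affine delays and lies between $1.8$ and $2$ for the quartic Bureau of Public Roads function. For exponent $\beta\to\infty$ it is $4-4\pi^2/(\log_2\beta)^2+O((\log\beta)^{-3})$.

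## 1. INTRODUCTION

A parallel decomposition method keeps its processors occupied by letting them work with outdated information. In the parallel block Gauss-Seidel (PBGS) method of [Chen and Meyer 87], one group of commodities is optimized while the result for the previous group undergoes a ratio check. The convergence proof rests on that check. The method also has a second safeguard, a scale factor $\sigma$ that makes each commodity exaggerate the congestion caused by its own move. It is natural to ask when this safeguard suffices alone, and how the necessary value of $\sigma$ depends on the delay functions.

Optimization with outdated information has a large literature. Routing methods are studied in [Tsitsiklis and Bertsekas 86] and [Fischer and Vöcking 09], and damped subspace minimization, which is closest to our setting, in [Tai and Tseng 02]. For block gradient steps with delay at most $\tau$ and an $L$-Lipschitz gradient, [Sun et al. 17] allow any fixed step below $2/((2\tau+1)L)$. Methods that need no prior bound on the delay appear in [Wu et al. 22] and [Wu et al. 23]. These results give sufficient conditions in terms of curvature constants of the particular problem. For the usual traffic delays, the condition obtained here involves only $M$ and the largest exponent, and it is sharp for every exponent.

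The form of our result, in which one arc determines the worst case over all networks, is modeled on the price of anarchy theorem of [Roughgarden 03]. Its two halves parallel the dissipation inequalities of [Willems 72] and the converse passivity principle of [Colgate and Hogan 88], by which a system that can supply net energy is destabilized by some passive environment. The main difficulty is to build such an environment out of roads with affine delays, while retaining the cyclic order of PBGS.

Section 2 states the problem, and section 3 develops the one-arc inequality. Section 4 proves convergence above the threshold and cycling below it, and then estimates the threshold for the standard delay functions. Open questions are collected in section 5.

## 2. TRAFFIC ASSIGNMENT PROBLEMS

### 2.1. FORMULATION

A directed network carries $k$ commodities. Each commodity has one origin and any number of destinations. Let $x_{qj}$ be the flow of commodity $q$ on arc $j$, and let $\Omega_q=\{\mathbf x_q\ge0\mid \mathbf A\mathbf x_q=\mathbf b_q\}$ be its nonempty set of feasible flows, where $\mathbf A$ is the node-arc incidence matrix. The problem is

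$$\min\ f(\mathbf x)=\sum_j f_j(z_j)\quad\text{s.t.}\quad z_j=\sum_q x_{qj},\quad \mathbf x_q\in\Omega_q,\tag{TAP}$$

where $f_j(z)=\int_0^z c_j$.

Throughout, a *delay function* is continuous, positive, strictly increasing and convex on $[0,\infty)$. The optimal total flows $z_j$ are therefore unique. The principal examples are the Bureau of Public Roads (BPR) functions

$$c(z)=a+bz^\beta,\qquad a,b>0,\quad\beta\ge1.$$

A scaled subproblem may evaluate a delay at a negative argument. We put $c(-z)=2c(0)-c(z)$, so that $c$ is strictly increasing on the whole line and affine delays remain affine.

### 2.2. NOTATION

We use the following notation:

$M$ := number of processors, where $k=Ms$ and $s\ge2$;

$Q_1,\dots,Q_s$ := a partition of the commodities into groups of size $M$, extended by $Q_{t+s}=Q_t$;

$\mathbf x^t,\ \mathbf z^t$ := commodity flows and total flows after minor iteration $t$;

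$\sigma>0$ := scale factor.

The part of the scaled separable function of [Chen and Meyer 87] belonging to commodity $q$ is

$$h^S_q(\mathbf d_q;\mathbf z):=\frac1\sigma\sum_j\big[f_j(z_j+\sigma d_{qj})-f_j(z_j)\big].$$

We call $z_j+\sigma d_{qj}$ a *trial flow*, and the value of $c_j$ there a *trial delay*.

## 3. A ONE-ARC PROBLEM

In this section we consider an empty arc that is filled in stages. Each stage is priced at a trial flow that ignores the preceding stage.

A *loading* is a finite sequence $d_1,\dots,d_N\ge0$, extended by zeros in both directions. For $\mu>0$ put

$$u_t=\sum_{i\le t}d_i,\qquad U=u_N,\qquad y_t=u_{t-2}+\mu d_t .$$

The *loading constant* $\mu(c)$ is the least $\mu$ for which every loading satisfies

$$\int_0^{U}c\ \le\ \sum_t d_t\,c(y_t).\tag{L}$$

The right side is continuous and nondecreasing in $\mu$, so (L) holds for all loadings exactly when $\mu\ge\mu(c)$.

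The first lemma shows that $\mu(c)$ is finite. Its last assertion uses the nonnegativity of the coefficients of a recursion, a familiar argument for multistep methods (see [Hundsdorfer et al. 12]). Our later use of the lemma concerns coefficients of both signs.

**Lemma 3.1** Let $\mu=4\cos^2\theta$ with $0\le\theta<\pi/3$. Define

$$\rho=\frac1{2\cos\theta},\qquad w_l=\rho^l\,\frac{\sin((l-1)\theta)}{\sin\theta}\quad(l\ge1),$$

where the last quotient means $l-1$ if $\theta=0$. Let $F(z)=\int_0^zc$ and $D(a,b)=F(a)-F(b)-c(b)(a-b)\ge0$. Then every loading satisfies

$$\mu\Big[\sum_t d_tc(y_t)-F(U)\Big]=\sum_{l\ge1}w_lE_l,\qquad E_l:=\sum_tD(y_{t-l},y_t).\tag{3.1}$$

In particular, $\mu(c)\le4$.

*Proof:* We have $|w_l|\le l\rho^l$ with $\rho<1$, and

$$\sum_l w_lX^l=\frac{X^2}{\mu-\mu X+X^2}.$$

Hence $\sum w_l=1$ and $\sum lw_l=\mu$. The relation $y_t=\mu u_t-\mu u_{t-1}+u_{t-2}$ gives $u_{t-2}=\sum_lw_ly_{t-l}$. Therefore

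$$\mu d_tc(y_t)=\sum_lw_l\,c(y_t)(y_t-y_{t-l})=\sum_lw_l\big[F(y_t)-F(y_{t-l})+D(y_{t-l},y_t)\big].$$

Now $y_t=0$ for $t\le0$ and $y_t=U$ for $t\ge N+2$. Thus the double sum over $t$ and $l$ converges absolutely, and $\sum_t[F(y_t)-F(y_{t-l})]=lF(U)$. This proves (3.1). For $\theta=0$ all the $w_l$ are nonnegative. □

With $M$ processors, a stage consists of $M$ numbers $d_{tm}\ge0$ with sum $d_t$. The corresponding inequality is

$$\int_0^Uc\ \le\ \sum_{t,m}d_{tm}\,c(y_{tm}),\qquad y_{tm}=u_{t-2}+M\mu\,d_{tm}.\tag{L$_M$}$$

For a delay function, the map $d\mapsto d\,c(u+M\mu d)$ is convex on $d\ge0$ whenever $u\ge 0$. By Jensen's inequality, (L) then implies (L$_M$).

**Lemma 3.2** Let $c$ be continuous and nondecreasing on $[0,\infty)$, and let it satisfy (L$_M$) for all nonnegative arrays. Then so does $\phi\circ c$, for any continuous, concave, nondecreasing function $\phi$ on the range of $c$.

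*Proof:* The inequality is preserved by nonnegative combinations, addition of constants, and uniform limits on the relevant compact interval. By piecewise-linear interpolation, it suffices to treat $\phi=\min(\cdot,a)$.

Given an array, replace by zero each $d_{tm}$ for which $c(y_{tm})\ge a$, and use primes for the new array. The surviving entries have $y'_{tm}\le y_{tm}$. Hence

$$\sum d_{tm}\,(a-c(y_{tm}))_+\le\sum d'_{tm}\,(a-c(y'_{tm}))\le\int_0^{U'}(a-c)\le\int_0^U(a-c)_+ .$$

Since $\min(c,a)=a-(a-c)_+$, this is the required inequality. □

For $c(z)=z$, the right side of (L) minus its left side is

$$(\mu-\tfrac12)\sum d_t^2-\sum d_td_{t-1}.$$

This is nonnegative if $\mu\ge3/2$, and is negative for a long constant loading if $\mu<3/2$. Thus affine delays have loading constant $3/2$. The sufficiency of this value is essentially the estimate of [Sun et al. 17] for $\tau=1$. Lemma 3.2 with $\phi=c^{-1}$ now shows that $\mu(c)\ge3/2$ for every delay function.

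We next allow changes of both signs.

**Lemma 3.3** Let $c$ be a delay function and $\mu\ge\mu(c)$. Let $z_{-1}=z_0\ge0$, and let $d_{tm}$ be real numbers such that $z_t=z_{t-1}+\sum_{m=1}^Md_{tm}\ge0$ for $1\le t\le N$. Then

$$\int_{z_0}^{z_N}c\ \le\ \sum_{t,m}d_{tm}\,c(z_{t-2}+M\mu\,d_{tm}).\tag{3.2}$$

*Proof:* Put $d_t=\sum_md_{tm}$. Stage $t$ contributes

$$d_t\,c(z_{t-2})+\sum_md_{tm}\big[c(z_{t-2}+M\mu d_{tm})-c(z_{t-2})\big]$$

to the right side. No term of the last sum increases when $d_{tm}$ moves toward zero. By canceling positive against negative entries, we may assume that every entry of stage $t$ is zero or has the sign of $d_t$.

Divide the stages into maximal runs on which $d_t\ge0$ or $d_t<0$. At the first stage of a run, replacing $z_{t-2}$ by $z_{t-1}$ does not increase the contribution, because the previous change, if any, was in the opposite direction. It therefore suffices to prove (3.2) for a single run.

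*Case 1:* (All entries are nonnegative.) Precede the run by $n$ stages whose entries all equal $z_0/(nM)$, and then by one zero stage. Apply (L$_M$) and let $n\to\infty$. The added terms tend to $\int_0^{z_0}c$, and (3.2) follows.

*Case 2:* (All entries are nonpositive.) Replacing $c(z)$ by $c(z_+)$ leaves the left side unchanged and does not increase the right side. After this replacement, (3.2) is (L$_M$) for the array $(-d_{tm})$ and the function

$$g(\xi)=-c((z_0-\xi)_+).$$

This function is concave and nondecreasing. The identity function satisfies (L$_M$) because $\mu\ge3/2$, so Lemma 3.2 applies. □

## 4. THE PARALLEL METHOD

### 4.1. AN UNCHECKED PARALLEL BLOCK GAUSS-SEIDEL ALGORITHM

The following algorithm has the schedule of PBGS and accepts every update.

**UPBGS Algorithm**

*step 1:* (initialize)

choose a feasible $\mathbf x^0$; set $\mathbf x^{-1}=\mathbf x^0$ and $t=1$;

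*step 2:* (solve the subproblems of one group in parallel)

for each $q\in Q_t$, let $\mathbf d^t_q$ minimize $h^S_q(\mathbf d_q;\mathbf z^{t-2})$ subject to $\mathbf x_q^{t-2}+\mathbf d_q\in\Omega_q$;

*step 3:* (update)

set $\mathbf x^t_q=\mathbf x^{t-1}_q+\mathbf d^t_q$ for $q\in Q_t$, and $\mathbf x^t_q=\mathbf x^{t-1}_q$ otherwise;

$t\leftarrow t+1$; goto step 2.

**Remarks**

Besides omitting the ratio check, UPBGS differs from PBGS in using neither trust regions nor piecewise-linear approximations. Since $s\ge2$, we have $\mathbf x^{t-1}_q=\mathbf x^{t-2}_q$ for $q\in Q_t$, so all iterates are feasible. Each subproblem is strictly convex and has bounded level sets. Its unique solution is characterized by

$$\sum_jc_j(z_j^{t-2}+\sigma d^t_{qj})\,(v_j-x^t_{qj})\ge0\qquad\text{for all }\mathbf v\in\Omega_q.\tag{4.1}$$

One pass through the $s$ groups will be called a *sweep*.

### 4.2. CONVERGENCE OF UPBGS

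**Theorem 4.1** Suppose that $\sigma>M\mu(c_j)$ for every arc $j$. Then the iterates of UPBGS are bounded and satisfy $f(\mathbf x^t)\le f(\mathbf x^0)$, and each of their accumulation points solves (TAP).

*Proof:* Let $\sigma_0=M\max_j\mu(c_j)<\sigma$. Taking $\mathbf v=\mathbf x_q^{t-1}$ in (4.1) gives

$$\sum_jd^t_{qj}\,c_j(z_j^{t-2}+\sigma d^t_{qj})\le0 .$$

Combining this with Lemma 3.3 for each arc, we obtain

$$f(\mathbf x^N)+\sum_{t=1}^N\sum_{q\in Q_t}\sum_j d^t_{qj}\Big[c_j(z_j^{t-2}+\sigma d^t_{qj})-c_j(z_j^{t-2}+\sigma_0d^t_{qj})\Big]\le f(\mathbf x^0).$$

All terms of the triple sum are nonnegative. Thus $f(\mathbf x^N)\le f(\mathbf x^0)$, the iterates are bounded, and the terms tend to zero. Each term is a continuous function of $(z_j^{t-2},d^t_{qj})$ that vanishes only when $d^t_{qj}=0$. By compactness, $\mathbf x^t-\mathbf x^{t-1}\to0$.

Let $\mathbf x^{t_i}\to\bar{\mathbf x}$, and fix $q$. Passing to the limit in (4.1) at the first update of $q$ after $t_i$ gives

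$$\sum_jc_j(\bar z_j)(v_j-\bar x_{qj})\ge0\qquad\text{for all }\mathbf v\in\Omega_q .$$

Taken over all $q$, these are the optimality conditions for (TAP). □

### 4.3. CYCLING OF UPBGS

If (L) fails, an arc can be filled quickly at a total trial cost smaller than the amount saved by emptying it slowly. We use this surplus to sustain a periodic motion. Many copies of the arc are filled and emptied at staggered times, and each copy receives its incentives from the congestion caused by the others.

**Theorem 4.2** Let $c$ be a delay function, $M\ge1$, and $0<\sigma<M\mu(c)$. Then there are an instance of (TAP) in which every arc delay is $c$ or affine, a partition into groups, and a feasible starting point for which the iterates of UPBGS are periodic and not all optimal. Every sufficiently close feasible starting point leads to the same cycle.

*Proof:* Put $\mu=\sigma/M$, and take a loading $d_1,\dots,d_N$ that violates (L). By continuity we may assume that each $d_t/M$ is a positive integer multiple of a number $\delta>0$. We are then free to divide $\delta$ by any positive integer.

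*Step 1:* (A cell and its plan.)

A *cell* has one arc $e$ with delay $c$, and $NM$ origins arranged in $N$ consecutive groups. Each origin in group $t$ owns $d_t/(M\delta)$ *parcels*. A parcel is a demand $\delta$ to a destination of its own. Number the parcels of the cell $r=1,\dots,L$, where $L=U/\delta$.

Each parcel will have two paths, one through $e$ and a *detour*. It is *on* when it uses the first path and *off* when it uses the second. The cell is followed in the sweep by an idle group, whose commodities each have a single private affine arc. All updates of a cell are therefore visible to the next cell.

The *plan* for a cell has $P=L+1$ stages, repeated cyclically, and each stage takes one sweep. In stage $0$ all parcels go on. In stage $r\ge1$ parcel $r$ goes off.

Let $\gamma_r(n)$ be the trial delay on $e$ for the owner of parcel $r$ in stage $n$, if the plan is followed. For a parcel belonging to group $t$,

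$$\gamma_r(0)=c(y_t),\qquad \gamma_r(r)=c\big(U-(r-1)\delta-\sigma\delta\big).$$

As $\delta\to0$,

$$\delta\sum_r[\gamma_r(r)-\gamma_r(0)]\ \longrightarrow\ \int_0^Uc-\sum_td_tc(y_t)>0 .$$

Fix $\delta$ so that

$$\epsilon:=\frac1{2L}\sum_r[\gamma_r(r)-\gamma_r(0)]>0.$$

*Step 2:* (Detour delays that enforce the plan.)

Let $\omega=2\pi/P$ and $\zeta=\exp(i\omega)$. We claim that there are real $b_r$ and complex $G_r$ such that $g_r(n)=b_r+\operatorname{Re}(G_r\zeta^n)$ satisfies

$$g_r(n)\ge\gamma_r(n)+\epsilon\quad(0\le n<r),\qquad g_r(n)\le\gamma_r(n)-\epsilon\quad(r\le n<P),\tag{4.2}$$

with equality at $n=0$ and $n=r$.

Indeed, such a $g_r$ is a real affine function on the plane, evaluated at the points $\zeta^n$ of the unit circle. Choose one with the required values at $1$ and $\zeta^r$. The line through these two points strictly separates the $\zeta^n$ with $0<n<r$ from those with $r<n<P$. Adding a large multiple, with suitable sign, of a nonzero affine function vanishing on this line gives (4.2).

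By the choice of $\epsilon$, we have $\sum_r[g_r(0)-g_r(r)]=0$. Define $v\in\mathbb C^L$ by $v_r=1-\zeta^{-r}$. The last equation says that $\operatorname{Re}(v^*G)=0$. Thus $v^*\psi$ is real for $\psi=-iG$, and

$$H=\frac{\psi v^*+v\psi^*}{|v|^2}-\frac{(v^*\psi)\,vv^*}{|v|^4}$$

is a Hermitian matrix with $iHv=G$. Since $\omega>0>\omega-2\pi$, the spectral theorem gives

$$H=\sum_{h=1}^L\frac{a^h(a^h)^*}{\nu_h},\qquad a^h\in\mathbb C^L,\quad \nu_h\in\{\omega,\ \omega-2\pi\}.$$

For pairs $p=(r,\varphi)$ and $p'=(r',\varphi')$, with $\varphi,\varphi'$ real modulo $P$, define

$$W(p,p')=\operatorname{Re}\sum_h a^h_r\,\overline{a^h_{r'}}\,\exp\big(i\nu_h(\varphi'-\varphi)\big).$$

We need two properties of $W$. First,

$$W(p,p')=\sum_{m=1}^{2L}\alpha_m(p)\alpha_m(p'),$$

where the $\alpha_m(p)$ are the real and imaginary parts of the numbers $a_r^h\exp(-i\nu_h\varphi)$. Fix $B>\sup_{m,p}|\alpha_m(p)|$.

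Second, for integer $n$ we have $\int_0^{r'}\exp(i\nu_h(n-\xi))\,d\xi=\zeta^nv_{r'}/(i\nu_h)$. Consequently

$$-\sum_{r'=1}^L\int_0^{r'}W\big((r,\varphi),(r',\varphi+n-\xi)\big)\,d\xi=\operatorname{Re}\big((iHv)_r\zeta^n\big)=g_r(n)-b_r .\tag{4.3}$$

*Step 3:* (Coupling the cells.)

Let $K$ be a large integer. Nothing chosen so far depends on $K$. Take $KP$ cells, with *phases* $\varphi=0,\frac1K,\dots,P-\frac1K$. A parcel is now a pair $p=(r,\varphi)$.

For each $m\le2L$ and each sign $\pm$, form a random set of parcels by including every $p$ independently with probability $\frac12(1\pm\alpha_m(p)/B)$. Let $\Pr_{m,\pm}(S)$ be the probability of obtaining the set $S$. For every triple $(m,\pm,S)$ introduce an arc, called a *link*, with delay

$$1+\frac{2B^2}{K\delta}\,{\Pr}_{m,\pm}(S)\,z .$$

This link is to lie on the detours of exactly the parcels in $S$. The slopes of the links shared by two distinct parcels $p,p'$ then sum to

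$$\frac{2LB^2+W(p,p')}{K\delta}.\tag{4.4}$$

The slopes of all links on one detour sum to $4LB^2/(K\delta)=O(1/K)$.

Make the links and the arcs $e$ node-disjoint, and fix an order of the links. The detour of $p$ runs from its origin through its links, in that order, to its destination. The gaps are bridged by a set $C_p$ of new *connector* arcs, used by no other detour. In each cell, further connectors join every origin to the tail of $e$, and the head of $e$ to every destination. The resulting network is acyclic.

*Step 4:* (Removing unwanted paths.)

A path in this network can change from one detour to another at a shared link. We eliminate such paths with a covering network, using the voltage construction of [Gross and Tucker 87].

Let $C=\bigcup_pC_p$, and let $\Gamma$ be the quotient of $\mathbb Z_2^{\,C}$ by the span of the indicator vectors of the sets $C_p$. Replace each node $o$ by nodes $(o,\kappa)$, $\kappa\in\Gamma$. Replace each arc $j$ from $o$ to $o'$ by arcs with the same delay from $(o,\kappa)$ to $(o',\kappa+[j])$. Here $[j]$ is the class of the unit vector of $j$ if $j\in C$, and is zero otherwise. A parcel from $o$ to $o'$ is replaced by one parcel from $(o,\kappa)$ to $(o',\kappa)$ for each $\kappa$.

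Consider a path for a copy of $p$. If its projection to the original network does not pass through $e$, the connectors of the projection belong to $C$ and sum to zero in $\Gamma$. Since the sets $C_{p'}$ are disjoint, these connectors form a union of such sets. Each $C_{p'}$ contains an arc into the destination of $p'$, and no arc leaves a destination. The union is therefore $C_p$ alone.

Thus every parcel in the new network has exactly its two intended paths. Each cell has been replaced by $|\Gamma|$ copies, to which we give its phase. Each copy of the link $(m,\pm,S)$ lies on the detour of exactly one copy of each $p\in S$.

*Step 5:* (Verification.)

Within a sweep, process the cells in order of the fractional parts $\{\varphi\}$ of their phases, breaking ties in a fixed manner. Assign the time $\tau=n'+\{\varphi\}$ to the visit to a cell in sweep $n'$. At that visit the cell is to perform stage $n\equiv\tau-\varphi\pmod P$. Start from the flows that these plans prescribe at the beginning of a sweep.

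Suppose that the plans have been followed so far. Consider the planned step at time $\tau$ for the owner of a copy of $p=(r,\varphi)$.

If $\tau-\varphi'$ is not an integer, all copies of $(r',\varphi')$ are on when $\tau-\varphi'\in(0,r')$ modulo $P$, and all are off otherwise. There are only $PL$ pairs $(r',\varphi')$ for which $\tau-\varphi'$ is an integer. Each contributes at most $(1+\sigma)\delta$ in absolute value to the trial flow on any link, so their total effect on the detour is $O(1/K)$.

By (4.4), the total trial delay on the links of the detour is therefore

$$\text{const}_p-\frac1K\sum_{r'}\ \sum_{\varphi':\ \tau-\varphi'\in(0,r')\bmod P}\big[2LB^2+W(p,(r',\varphi'))\big]+O(1/K).$$

The inner sums, with the factor $1/K$, are Riemann sums for the integrals in (4.3), apart from the constant $2LB^2$ and a bounded number of terms. The expression thus equals

$$\text{const}'_p+g_r(n)+O(1/K).$$

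The constants do not depend on time, and the error is uniform over parcels and times.

Give the connectors affine delays with positive slopes so small that they contribute only a further $O(1/K)$. Choose positive constant terms on the two connectors entering the destination of $p$ so as to cancel all remaining constant differences between its two paths. The trial delay of the detour minus that of the path through $e$ is then

$$g_r(n)-\gamma_r(n)+O(1/K).$$

Fix $K$ so that the error is below $\epsilon/2$.

By (4.2), the planned step puts each of the owner's parcels on the path with the strictly smaller trial delay. In an acyclic network every feasible flow decomposes into path flows, so (4.1) holds. The planned step is thus the step taken by UPBGS, and by induction the plans are followed forever.

The flow on each copy of $e$ takes both values $0$ and $U$ in every period. Since optimal total flows are unique, the iterates are not all optimal. Finally, all the comparisons above are strict. From a nearby feasible point each commodity still moves to its planned flow, and the iterates lie on the cycle after one sweep. □

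### 4.4. THRESHOLDS FOR BPR DELAYS

All BPR functions with exponent $\beta$ have the same loading constant, namely the best constant in (L) for $c(z)=z^\beta$. Denote it by $\mu_\beta$. By Lemma 3.2, $\mu_\beta$ is nondecreasing in $\beta$. Theorems 4.1 and 4.2 now give the following result.

**Corollary 4.3** Consider all instances of (TAP) with BPR delays of exponent at most $\beta$. If $\sigma>M\mu_\beta$, every accumulation point of UPBGS is optimal on each of them. If $0<\sigma<M\mu_\beta$, UPBGS cycles on one of them.

We have seen that $\mu_1=3/2$. We next consider the exponent used in the Sioux Falls model.

**Theorem 4.4** $1.8<\mu_4<2$.

*Proof:* For $\mu=1.8$ the loading $(3,4,3,2,1)$ has trial flows $5.4,\ 7.2,\ 8.4,\ 10.6,\ 11.8$. It violates (L), since

$$\sum d_ty_t^4=72873.9168<74258.6=13^5/5 .$$

For the upper bound, define

$$V(a,b)=(a+b)^5+4a^3b^2+14a^2b^3+21ab^4+30b^5 .$$

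Expansion gives

$$5d(a+2d)^4+V(a,b)-V(a+b,d)=a^3R_2+a^2R_3+aR_4+R_5,\tag{4.5}$$

with the forms $R_m$ listed below. We bound their negative terms by the arithmetic-geometric mean inequality

$$d^{\,i}b^{m-i}\le\tfrac im\,r^{i-m}d^m+\tfrac{m-i}m\,r^ib^m\qquad(d,b\ge0,\ r>0).$$

| $m$ | $R_m$ | $r$ | Bound on the negative terms |
|---|---|---|---|
| 2 | $26d^2-20db+4b^2$ | $2/5$ | $25d^2+4b^2$ |
| 3 | $96d^3-42d^2b-30db^2+14b^3$ | $1/2$ | $96d^3+13.5b^3$ |
| 4 | $134d^4-48d^3b-42d^2b^2-20db^3+21b^4$ | $5/8$ | $132d^4+20.6b^4$ |
| 5 | $49d^5-26d^4b-24d^3b^2-14d^2b^3-5db^4+30b^5$ | $1$ | $41.8d^5+27.2b^5$ |

Together with the values on the two axes, these bounds show that each $R_m$ is positive on the segment $d+b=1$, $d,b\ge0$. Replacing $2$ on the left of (4.5) by a slightly smaller $\mu$ changes only the coefficient of $d^m$ in each $R_m$, and preserves this positivity.

Take $(a,b,d)=(u_{t-2},d_{t-1},d_t)$ and sum over $t=1,\dots,N$. We obtain

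$$5\sum d_ty_t^4\ge V(u_{N-1},d_N)\ge U^5,$$

which is (L). □

To treat large exponents we need two estimates. The first is a form of the refined Young inequalities of [Kittaneh and Manasrah 10, 11].

**Lemma 4.5** Let $c(z)=z^\beta$ with $\beta\ge1$, and put $p=\beta+1$ and $\chi(a,b)=(a^{p/2}-b^{p/2})^2$. For $a,b,z\ge0$,

$$\chi(a,b)/p\le D(a,b)\le\chi(a,b),\tag{4.6}$$

$$D(a,z)\le3D(a,b)+3\chi(b,z).\tag{4.7}$$

*Proof:* By continuity we may take $a,b,z>0$. The function

$$g(\nu)=\nu a^p+(1-\nu)b^p-a^{p\nu}b^{p(1-\nu)}$$

is concave and vanishes at $0$ and $1$. Also $g(1/2)=\chi(a,b)/2$ and $g(1/p)=D(a,b)$. For $0\le\nu\le1/2$, concavity gives $2\nu g(1/2)\le g(\nu)\le2(1-\nu)g(1/2)$. This proves (4.6).

For (4.7), scale so that $b=1$ and put $h=|z^{p/2}-1|$. Then

$$D(a,z)=D(a,1)+D(1,z)+(1-z^\beta)(a-1).$$

The last term is positive only if $z<1<a$ or $a<1<z$. In either case, the inequality $|1-z^\beta|\le|1-z^p|$ shows that it is at most

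$$2h|a-1|+h^2\le(a-1)^2+2h^2.$$

Finally, $D(a,1)=\int_1^a(\xi^\beta-1)\,d\xi\ge(a-1)^2/2$, and $D(1,z)\le h^2$ by (4.6). □

**Theorem 4.6** As $\beta\to\infty$,

$$\mu_\beta=4\cos^2\!\Big(\frac{\pi}{\log_2\beta+O(1)}\Big)=4-\frac{4\pi^2}{(\log_2\beta)^2}+O\big((\log\beta)^{-3}\big).$$

*Proof:* Let $T\ge10$ be an integer, and take $\theta=\pi/T$ and $\mu=4\cos^2\theta$ in Lemma 3.1. It suffices to find absolute constants $C_1,C_2$ such that (L) holds for all loadings when $2^T\ge C_1\beta$, and fails for some loading when $\beta\ge C_22^T$.

Put $\eta=\rho^T$. We have $1/2<\rho<3/5$ and $\cos^T\theta\ge1-\pi^2/(2T)>1/2$. Hence

$$2^{-T}\le\eta\le2\cdot2^{-T}.$$

Moreover, $w_l\ge0$ for $l\le T$, and $w_{T+i}=-\eta w_i$ for $i\ge1$.

*Case 1:* ($2^T\ge C_1\beta$.)

For a given loading let $S_n=\sum_t\chi(y_{t-n},y_t)$. By the triangle inequality, $\sqrt{S_n}$ is subadditive in $n$. Every $n\ge2$ is a sum of twos and threes, so (4.6) gives

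$$S_n\le n^2\max(S_2,S_3)\le n^2p\,(E_2+E_3).$$

Applying (4.7) to $y_{t-T-i},\ y_{t-i-5},\ y_t$ and summing over $t$, we find

$$E_{T+i}\le3E_{T-5}+3(i+5)^2p\,(E_2+E_3).$$

Now $|w_{T+i}|\le\eta\,i(3/5)^i$, and $3\sum_{i\ge1}i(3/5)^i<12$. On the other hand,

$$w_{T-5}\ge\rho^{T-5}>12\eta,\qquad w_2=w_3=1/\mu\ge1/4.$$

Therefore

$$\sum_lw_lE_l\ge\big(\tfrac14-C_3\,p\,\eta\big)(E_2+E_3),\qquad C_3=3\sum_{i\ge1}i(i+5)^2(3/5)^i .$$

Since $p\eta\le4\beta2^{-T}$, the right side is nonnegative for $C_1=16C_3$. By (3.1), (L) holds.

*Case 2:* ($\beta\ge C_22^T$.)

Begin with the loading $d_t=w_{t+1}$, $1\le t\le T-1$. The generating function in Lemma 3.1 shows that $y_t=1$ for these $t$. From $\sum w_l=1$ and $w_{T+i}=-\eta w_i$ we get $U=1+\eta$.

Let $\epsilon=2/\beta$. Subtract $(T-3)\epsilon/2$ from each of $d_1,d_2$, and add $\epsilon$ to each of $d_3,\dots,d_{T-1}$. For large $C_2$ the result is a loading, and its total is still $1+\eta$. Its trial flows satisfy

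$$y_t-1=\begin{cases}-\mu(T-3)\epsilon/2,&t=1,2,\\ \mu\epsilon-(T-3)\epsilon/2,&t=3,\\ \mu\epsilon-(T+1-t)\epsilon,&4\le t\le T-1.\end{cases}$$

With $i=T-t$, each of these is at most $4\epsilon-i\epsilon/2$. Hence $y_t^\beta\le \exp(8-i)$. Also $\sin(t\theta)=\sin(i\theta)\le i\sin\theta$, so $d_t\le i2^i\eta+\epsilon$. It follows that

$$\sum_td_ty_t^\beta\le\sum_{i\ge1}(i2^i\eta+\epsilon)\exp(8-i)\le C_4\,\frac{\beta\eta+1}{\beta}$$

for an absolute constant $C_4$. The left side of (L) is

$$\frac{(1+\eta)^p}p\ge\frac{(\beta\eta)^2}{2\beta}.$$

Since $\beta\eta\ge C_2$, (L) fails once $C_2$ is large enough. □

The following table summarizes the results. The last column names the test problems of [Chen and Meyer 87] whose delays have the given form.

| Delay | Critical value of $\sigma/M$ over all networks | Test problems |
|---|---|---|
| affine | $3/2$ | Gen |
| BPR, exponent at most $4$ | between $1.8$ and $2$ | Sioux Falls |
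| BPR, exponent at most $\beta$ | $\mu_\beta$, estimated in Theorem 4.6 | Hull, Winnipeg |

In particular, $\sigma=2M$ guarantees convergence of UPBGS with quartic BPR delays, whatever the network, demands, capacities and number of commodities.

## 5. DIRECTIONS FOR FURTHER RESEARCH

### 5.1. SMALLER NETWORKS AND THE BOUNDARY CASE

The networks in Theorem 4.2 are very large, and a particular network may tolerate a smaller scale factor. It would be useful to know the threshold for a fixed number of commodities, or for planar networks. At $\sigma=M\max_j\mu(c_j)$, the proof of Theorem 4.1 still gives $f(\mathbf x^t)\le f(\mathbf x^0)$, but we have not settled convergence.

### 5.2. OTHER PARALLEL SCHEMES

Lemma 3.3 uses the fact that only one group update is missing from the flows read by a processor. With a deeper pipeline, or with the run queue proposed in [Chen and Meyer 87], several updates of different signs may be missing. We do not know whether nonnegative loadings still determine the threshold in that setting. Since Lemma 3.3 holds for arbitrary feasible steps, it may also be of use in determining how accurately piecewise-linear subproblems must approximate the scaled function when the ratio check is omitted.

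## REFERENCES

Chen, R. J. and Meyer, R. R. [1987]: "Parallel optimization for traffic assignment", University of Wisconsin-Madison Computer Sciences Department Tech. Rpt. #732.

Colgate, J. E. and Hogan, N. [1988]: "Robust control of dynamically interacting systems", *International Journal of Control 48, 65-88.*

Fischer, S. and Vöcking, B. [2009]: "Adaptive routing with stale information", *Theoretical Computer Science 410, 3357-3371.*

Gross, J. L. and Tucker, T. W. [1987]: *Topological Graph Theory,* Wiley, New York.

Hundsdorfer, W., Mozartova, A., and Spijker, M. N. [2012]: "Stepsize restrictions for boundedness and monotonicity of multistep methods", *Journal of Scientific Computing 50, 265-286.*

Kittaneh, F. and Manasrah, Y. [2010]: "Improved Young and Heinz inequalities for matrices", *Journal of Mathematical Analysis and Applications 361, 262-269.*

Kittaneh, F. and Manasrah, Y. [2011]: "Reverse Young and Heinz inequalities for matrices", *Linear and Multilinear Algebra 59, 1031-1037.*

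Roughgarden, T. [2003]: "The price of anarchy is independent of the network topology", *Journal of Computer and System Sciences 67, 341-364.*

Sun, T., Hannah, R., and Yin, W. [2017]: "Asynchronous coordinate descent under more realistic assumptions", arXiv:1705.08494.

Tai, X.-C. and Tseng, P. [2002]: "Convergence rate analysis of an asynchronous space decomposition method for convex minimization", *Mathematics of Computation 71, 1105-1135.*

Tsitsiklis, J. N. and Bertsekas, D. P. [1986]: "Distributed asynchronous optimal routing in data networks", *IEEE Transactions on Automatic Control 31, 325-332.*

Willems, J. C. [1972]: "Dissipative dynamical systems, part I: general theory", *Archive for Rational Mechanics and Analysis 45, 321-351.*

Wu, X., Magnússon, S., Feyzmahdavian, H. R., and Johansson, M. [2022]: "Delay-adaptive step-sizes for asynchronous learning", arXiv:2202.08550.

Wu, X., Liu, C., Magnússon, S., and Johansson, M. [2023]: "Delay-agnostic asynchronous coordinate update algorithm", arXiv:2305.08535.
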